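# The Price of Skewness in Learning from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Items with unknown qualities are compared $k$ times along each edge of a graph, according to the Bradley-Terry-Luce model. Suppose that no two qualities differ by a factor larger than $b$. For fixed $b$ and large $k$, the minimax squared relative error is known to scale as the average resistance of the graph divided by $k$. We ask whether the price paid for a large $b$ depends on the graph, and we show that it does. Over all graphs the price ranges from $\log b$ to $b^3$, and over planar graphs of bounded degree it ranges from $\sqrt b$ to $b^3$. All of these extremes are attained. This refutes, in both directions, the conjecture of Hendrickx, Olshevsky and Saligrama that the price is $b$. On the square grid with $n$ nodes the squared error has order $b\log n/k$. Adding a diagonal to every cell changes no resistance by more than a factor of three, yet it lowers the squared error to order $(\sqrt b\log n+b)/k$.

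## 1. Introduction

A comparison between two items of similar quality is informative. A comparison between a very good item and a very poor one almost always ends the same way, and says little about the ratio of their qualities. Error bounds for learning from comparisons therefore involve both the graph of compared pairs and the *skewness* of the qualities.

The two are usually treated separately: a bound is a function of the graph multiplied by a function of the skewness. Hendrickx, Olshevsky and Saligrama (2019) identified the first factor as the average electrical resistance. This paper asks whether such a separation is possible. *Are some comparison graphs more sensitive to skewness than others, and if so, by how much and for what reason?*

We determine the range of this sensitivity up to constant factors. We also find that it depends on features that resistance does not detect, such as how the graph can be colored.

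### 1.1 Formal problem statement

Let $G=(V,E)$ be a connected simple graph on $n\ge2$ nodes, where node $i$ has an unknown weight $w_i>0$. Each edge $ij$ is compared $k$ times, independently, and $i$ wins each comparison with probability $p_{ij}=w_i/(w_i+w_j)$. For $b\ge2$, let $\mathcal W_b$ be the set of $w$ with $\max_{i,j}w_i/w_j\le b$.

As in Hendrickx et al. (2019), the error of a nonnegative estimate $\widehat W$ is the sine of its angle with $w$, and we work in the regime of large $k$. Define
$$\mathcal R(G,b)=\lim_{k\to\infty}\;k\,\inf_{\widehat W}\sup_{w\in\mathcal W_b}\mathbb E\sin^2(\widehat W,w).$$
Lemma 1 below shows that the limit exists.

Let $\Omega_{ij}$ be the effective resistance between $i$ and $j$ when every edge has resistance one. Write $\Omega_{\rm avg}$ and $\Omega_{\max}$ for its average and its maximum over distinct pairs. The **price of skewness** is
$$\Pi(G,b)=\mathcal R(G,b)/\Omega_{\rm avg}.$$

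### 1.2 Literature review

Spectral error bounds for general graphs were given by Hajek, Oh and Xu (2014), Shah et al. (2016), and Negahban, Oh and Shah (2017). In each of them the skewness enters through a prefactor that does not depend on the graph.

Our starting point is Hendrickx et al. (2019). For large $k$, they bound the squared error with high probability by $O(\min(b^2\Omega_{\max},b^4\Omega_{\rm avg})/k)$, and they give a lower bound of order $\Omega_{\rm avg}/k$. They conjecture that the optimal order is $b\,\Omega_{\rm avg}/k$, and they leave both directions open. In our notation, the conjecture says that $\Pi(G,b)$ has order $b$.

Later work studies the error at a given vector $w$ through a Laplacian whose edge weights depend on $w$. Hendrickx, Olshevsky and Saligrama (2020) do this for weighted least squares. Chen (2023) and Han, Luo and Xu (2026) do it for the entrywise error of maximum likelihood. The usual way to return to the unweighted graph is to bound every edge weight by its worst possible value. Yang and Ma (2026) give entrywise bounds in terms of algebraic connectivity, again up to skewness factors. To our knowledge, the worst case over $\mathcal W_b$ has not been determined in this literature, and its dependence on the graph has not been examined.

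Several of our ideas come from other fields. The exponent $1/2$ on planar grids is a relative of the geometric-mean law for two-dimensional composites (Keller, 1964; Dykhne, 1971). Quasiconformal maps are a standard tool for planar conductivity equations (Astala, Iwaniec and Martin, 2009), and the logarithmic integrability of their Jacobians was studied by Koskela and Onninen (2008). We also use Calderón–Zygmund stopping squares and the energy increment argument familiar from Szemerédi's regularity lemma.

### 1.3 Our approach

Give the edge $ij$ the conductance $a_{ij}=p_{ij}p_{ji}$, and let $\Omega^w_{ij}$ denote effective resistance in the resulting network. Put $\mu_i=w_i^2/\|w\|_2^2$ and
$$\Phi(w)=\sum_{i<j}\mu_i\mu_j\,\Omega^w_{ij}.$$

**Lemma 1.** $\mathcal R(G,b)=\max_{w\in\mathcal W_b}\Phi(w)$.

This follows from classical asymptotic theory, and we prove it in Supplement A. The bound is attained by least squares with empirical weights, the method proposed by Hendrickx et al. (2020).

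The problem thus becomes a game in which an adversary chooses $w$ to make resistances large. For $w_i\ge w_j$ we have
$$\frac{w_j}{4w_i}\le a_{ij}\le\min\Big(\frac14,\frac{w_j}{w_i}\Big).\tag{1}$$
On a bipartite graph, the adversary can reduce every conductance to order $1/b$ simultaneously. In general this is impossible, because the adversary controls nodes rather than edges. In a triangle with $w_1\ge w_2\ge w_3$,
$$a_{12}\,a_{23}\ge\frac{w_3}{16w_1}\ge\frac1{16b}.\tag{2}$$
Our upper bounds turn local constraints of this kind into bounds on long-range resistance.

### 1.4 Our contribution

The first theorem gives the range of the price over all graphs.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every $G$ and every $b\ge2$,*
$$c\min(\log b,\,n)\le\Pi(G,b)\le2b^3 .$$
*Moreover, for every $\bar b\ge2$ there are arbitrarily large graphs $G_-$ and $G_+$ with*
$$\Pi(G_-,b)\le C\log b,\qquad\Pi(G_+,b)\ge c\,b^3\qquad\text{for all }2\le b\le\bar b .$$

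The graph $G_-$ is built for the purpose, but the conjectured law already fails on ordinary grids.

**Theorem 2.** *Let $G$ be the $m\times m$ square grid, with $m\ge3$ and $n=m^2$. Let $G'$ be obtained by adding one or both diagonals to each cell, in any pattern. Then, up to absolute constants and for all $b\ge2$,*
$$\mathcal R(G,b)\asymp b\log n,\qquad\mathcal R(G',b)\asymp\sqrt b\,\log n+b .$$

Thus the price on $G'$ has order $\sqrt b$ once $\log n\ge\sqrt b$. The last theorem explains this exponent and shows that no planar graph of bounded degree does better.

**Theorem 3.** *Suppose $G$ is not complete and has maximum degree at most $d$. Suppose its nodes can be colored with $q\ge2$ colors so that every connected monochromatic set has at most $s$ nodes. Then*
$$\mathcal R(G,b)\ge c_{d,s}\big(b^{1/(q-1)}\,\Omega_{\rm avg}+b\big).$$
*In particular, planar graphs with $n\ge5$ and maximum degree at most $d$ satisfy $c_d\sqrt b\le\Pi(G,b)\le2b^3$. The lower order is attained by large triangulated grids, and the upper order by trees of maximum degree three.*

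### 1.5 Comparison to previous work

The table lists orders of magnitude of the squared error, without the common factor $1/k$.

| Graph | Upper bound of Hendrickx et al. (2019) | Conjectured | $\mathcal R(G,b)$ |
|---|---|---|---|
| Line, circle | $b^2n$ | $bn$ | $bn$ |
| 2D grid | $b^2\log n$ | $b\log n$ | $b\log n$ |
| 3D grid | $b^2$ | $b$ | $b$ |
| 2D grid with diagonals | $b^2\log n$ | $b\log n$ | $\sqrt b\log n+b$ |
| Clique with a pendant node, $b^2<n$ | $b^4/n$ | $b/n$ | $b^3/n$ |
| $G_-$, $b\le\bar b$ | $b^2\Omega_{\rm avg}$ | $b\,\Omega_{\rm avg}$ | $\Omega_{\rm avg}\log b$ |

The first three rows follow from Theorem 3 with $q=2$, together with the bound
$$\mathcal R(G,b)\le2b\,\Omega_{\max},\tag{3}$$
which is immediate from (1) and Lemma 1. The conjecture is therefore correct for these graphs.

Theorem 2 also limits how the conjecture could be repaired. For any four real numbers at the corners of a cell, the squared differences along the diagonals sum to at most those along the sides. Hence the Laplacians of $G$ and $G'$ satisfy $L\preceq L'\preceq3L$, and all their resistances and eigenvalues agree within a factor of three. Their risks nevertheless differ by a factor of order $\min(\sqrt b,\log n)$. *No quantity that is stable under spectral approximation can describe the risk uniformly in $b$.*

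### 1.6 Notation

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We scale $w$ so that $1\le w_i\le b$. For a function $f$ on the nodes, set
$$\mathcal E(f)=\sum_{ij\in E}(f_i-f_j)^2,\qquad\mathcal E_w(f)=\sum_{ij\in E}a_{ij}(f_i-f_j)^2 ,$$
and let $L$ and $L_w$ be the corresponding Laplacians. We repeatedly use Dirichlet's principle,
$$\Omega^w_{ij}=\max_f\frac{(f_i-f_j)^2}{\mathcal E_w(f)} .$$
The average of a function $h$ over a planar set $Z$ is $\langle h\rangle_Z$, and $D_r$ is the disc of radius $r$ about the origin.

Sections 2 and 3 prove the two main upper bounds. The remaining arguments are in the Supplementary Information.

## 2. Proof of the upper bound for grids with diagonals (Theorem 2)

Deleting edges can only increase resistances, so we may assume that each cell has exactly one diagonal. Fix $w\in\mathcal W_b$. Identify the nodes with $\{0,\dots,m-1\}^2$, and extend the weights and the diagonals to all of $\mathbb Z^2$ by repeated reflection.

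For $z\in\mathbb R^2$, let $Y(z)\in[1,b]$ be the largest weight at a corner of the half-open unit cell containing $z$. By (1), every edge of that cell has resistance at most $4Y(z)$.

Dyadic squares are half-open and have side at least one. For such a square $Q$, let $3Q$ be the closed concentric square with three times the side. Let $H(Q)$ be the space of functions on $\mathbb Z^2$ that vanish outside the interior of $3Q$, with squared norm $\mathcal E_w$. For a node $x\in Q$, put
$$g_Q(x)=\max\{f(x)^2:\ f\in H(Q),\ \mathcal E_w(f)\le1\}.$$
This is the resistance from $x$ to the boundary of $3Q$. We will bound its $\mu$-average through a sequence of lemmas. Throughout, "harmonic" refers to the conductances $a_{ij}$.

**Lemma 2.** *Suppose $f$ is harmonic at the nodes interior to $3Q$, and its energy on the edges in $3Q$ is at most one. Then its oscillation $\omega$ over the nodes in the closure of $Q$ satisfies $\omega^2\le C\langle Y\rangle_{3Q}$.*

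*Proof.* Let $\ell$ be the side of $Q$. There are $\ell$ disjoint concentric square cycles in $3Q$ that surround $Q$. By the maximum principle, $f$ oscillates by at least $\omega$ on each of them. Summing over the cycles and applying Cauchy–Schwarz gives
$$\ell\omega\le\sum_{ij\subset3Q}|f_i-f_j|\le\Big(\sum_{ij\subset3Q}a_{ij}^{-1}\Big)^{1/2}\le C\ell\,\langle Y\rangle_{3Q}^{1/2}.\qquad\square$$

The next lemma is where the triangles are used. It relies on three published facts. For the first two, see Astala, Iwaniec and Martin (2009, Chapters 2, 3 and 5).

**(F1) Measurable Riemann mapping theorem.** Let $\sigma$ be a bounded measurable field of symmetric positive definite $2\times2$ matrices, with $\det\sigma=1$ and $\sigma=I$ outside $\overline D_1$. Then there is a quasiconformal homeomorphism $F$ of the plane, conformal outside $\overline D_1$, such that
$$DF^TDF=J_F\,\sigma^{-1}\ \text{ a.e.},\qquad F(z)=z+O(1/|z|)\ \text{ at infinity}.$$
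Here $J_F$ is the Jacobian, which is positive a.e. Both $F$ and $F^{-1}$ lie in $W^{1,2}_{\rm loc}$, preserve null sets, and obey the chain rule and the change of variables formula.

**(F2) Koebe's bound.** A homeomorphism of the plane that is conformal outside $\overline D_r$ and equals $z+O(1/|z|)$ at infinity maps $\overline D_r$ into $\overline D_{2r}$.

**(F3) Müller's theorem (1990).** If $K\in W^{1,2}(D_3;\mathbb R^2)$ has $J_K\ge0$ a.e. and $\int_{D_3}|DK|^2\le1$, then $\int_{D_2}J_K\log(2+J_K)\le C$.

For a function $f$ on $\mathbb Z^2$, let $\tilde f$ be its extension that is affine on each triangle.

**Lemma 3.** *For every dyadic square $Q$ there is a function $\psi_Q\ge0$ on $Q$, with $\langle\psi_Q\rangle_Q\le C\langle\sqrt Y\rangle_{3Q}$, for which the following holds. For every dyadic $Q'\subset Q$ and every $f\in H(Q)$,*
$$\inf_{Q'}\tilde f^{\,2}\le C\sqrt b\,\Big(1+\log\frac{|Q|}{|Q'|}+\langle\psi_Q\rangle_{Q'}\Big)\mathcal E_w(f).$$

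*Proof.* Consider a triangle in $3Q$ whose corners have weights $w_1\ge w_2\ge w_3$. Let $t$ and $t'$ be the vectors along its edges $12$ and $23$, and put
$$A=a_{12}\,tt^T+a_{23}\,t't'^T.$$
We have $|\det(t,t')|=1$ and $|t|^2+|t'|^2\le3$. Hence (1) and (2) give
$$\det A=a_{12}a_{23}\ge\frac1{16Y},\qquad\operatorname{tr}A\le1 .$$
Set $\sigma=A/\sqrt{\det A}$ on this triangle, and $\sigma=I$ outside $3Q$. Then $\det\sigma=1$, and $\operatorname{tr}\sigma\le4\sqrt Y$ on $3Q$. Each triangle has area $1/2$ and each edge lies in two triangles, so
$$\int\nabla\tilde f^T\sigma\nabla\tilde f\le4\sqrt b\;\mathcal E_w(f).\tag{4}$$

Translate and rescale the plane so that $3Q$ is inscribed in $\overline D_1$. This changes neither the integral in (4) nor any average. Take $F$ from (F1), and let $K=F^{-1}$. For every Lipschitz function $u$, the chain rule and a change of variables give
$$\int_Z|\nabla(u\circ K)|^2=\int_{K(Z)}\nabla u^T\sigma\nabla u .\tag{5}$$
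By (F2), $F(\overline D_1)\subset\overline D_2$. Thus $K$ is conformal outside $\overline D_2$, and (F2) applied to $K$ gives $K(D_3)\subset\overline D_6$. Applying (5) to the two coordinate functions, we obtain
$$\int_{D_3}|DK|^2\le\Lambda:=C\langle\sqrt Y\rangle_{3Q},$$
where we may assume $\Lambda\ge1$.

Define $\psi_Q=\log^+(1/J_F)$. A change of variables, followed by (F3) for the map $K/\sqrt\Lambda$, yields
$$\int_{D_1}\psi_Q=\int_{F(D_1)}J_K\log^+J_K\le\int_{D_2}J_K\log\Big(2+\frac{J_K}\Lambda\Big)+\pi\log\Lambda\le C\Lambda .$$
This is the stated bound on $\langle\psi_Q\rangle_Q$.

Next let $h=\tilde f\circ K$. It is supported in $\overline D_2$, and $\int|\nabla h|^2\le4\sqrt b\,\mathcal E_w(f)$ by (4) and (5). Put $Z=F(Q')$. The Dirichlet Green function $\Gamma$ of $D_3$ satisfies $\Gamma(z,z')\le\frac1{2\pi}\log\frac6{|z-z'|}$. Cauchy–Schwarz for the Dirichlet inner product therefore gives
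$$\inf_{Q'}\tilde f^{\,2}\le\langle|h|\rangle_Z^2\le\frac1{|Z|^2}\iint_{Z\times Z}\Gamma\cdot\int|\nabla h|^2\le C\Big(1+\log^+\frac1{|Z|}\Big)\sqrt b\,\mathcal E_w(f).$$
In the last step we used that, among sets of a given area, the integral of $\log(6/|z-z'|)$ in $z'$ is largest for a disc centered at $z$.

Finally, $|Z|=|Q'|\langle J_F\rangle_{Q'}$, so Jensen's inequality gives
$$\log\frac1{|Z|}\le\log\frac1{|Q'|}+\langle\psi_Q\rangle_{Q'}.$$
In the rescaled coordinates $|Q|$ is an absolute constant, and the lemma follows. $\square$

Together, the two lemmas bound the resistance accumulated between two scales.

**Lemma 4.** *For dyadic squares $Q'\subset Q$ and a node $x\in Q'$,*
$$g_Q(x)-g_{Q'}(x)\le C\sqrt b\,\Big(\log\frac{|Q|}{|Q'|}+\langle\psi_Q\rangle_{Q'}+\langle\sqrt Y\rangle_{3Q'}\Big).$$

*Proof.* The number $g_Q(x)$ is the squared norm of evaluation at $x$ on $H(Q)$, and $H(Q')$ is a subspace of $H(Q)$. The difference is therefore the maximum of $f(x)^2$ over unit vectors $f\in H(Q)$ orthogonal to $H(Q')$. Such an $f$ is harmonic in the interior of $3Q'$.

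If $\omega$ is its oscillation on the closure of $Q'$, then $f(x)^2\le2\omega^2+2\inf_{Q'}\tilde f^{\,2}$. Now apply Lemmas 2 and 3, using $1\le Y\le\sqrt b\sqrt Y$. $\square$

Lemma 3 controls $\psi_Q$ on average with respect to area. We need an average with respect to $\mu$, which the adversary may concentrate on a few nodes. We handle this by changing the map $F$ each time the local density of $Y^2$ doubles.

Let $Q_0=[0,\ell_0)^2$ be the dyadic square with $m\le\ell_0<2m$. Since $3Q_0$ meets a bounded number of reflected copies of the grid,
$$\int_{3Q_0}Y^2\le C\|w\|_2^2 .\tag{6}$$

**Lemma 5.** $\displaystyle\sum_{x\in V}\mu_x\,g_{Q_0}(x)\le C(\sqrt b\log n+b)$.

*Proof.* Write $\nu(Q)=\int_QY^2$. We build a tree $\mathcal S$ of dyadic squares with root $Q_0$. Unit cells are leaves. The children of any other $Q\in\mathcal S$ are the maximal dyadic squares $Q'\subsetneq Q$ that either are unit cells or satisfy $\langle Y^2\rangle_{Q'}>2\langle Y^2\rangle_Q$.

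The children partition $Q$, and those that are not unit cells cover at most half of it. By maximality, every child has $\langle Y^2\rangle_{Q'}\le8\langle Y^2\rangle_Q$. Hence
$$\sum_{Q'\text{ child of }Q}\nu(Q')\langle\psi_Q\rangle_{Q'}\le8\langle Y^2\rangle_Q\int_Q\psi_Q\le C\nu(Q)\langle\sqrt Y\rangle_{3Q}.\tag{7}$$

Let $Q_x=x+[0,1)^2$. Then $w_x^2\le\nu(Q_x)$. Also $g_{Q_x}(x)\le4b$, because $x$ has a neighbor on the boundary of $3Q_x$. Sum Lemma 4 along the branch of $\mathcal S$ from $Q_0$ to $Q_x$, noting that the logarithms telescope. Then multiply by $\nu(Q_x)$, sum over $x$, and use (7). The result is
$$\sum_{x\in V}w_x^2\,g_{Q_0}(x)\le C\nu(Q_0)\big(b+\sqrt b\log n\big)+C\sqrt b\sum_{Q\in\mathcal S}\nu(Q)\langle\sqrt Y\rangle_{3Q}.\tag{8}$$

To bound the last sum, let $U(Q)$ be $Q$ with its non-unit children removed. Then $|U(Q)|\ge|Q|/2$, and each point lies in at most two of the sets $U(Q)$. Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal function of $Y^2\mathbf 1_{3Q_0}$, taken over squares. By Jensen's inequality,
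$$\nu(Q)\langle\sqrt Y\rangle_{3Q}\le9|Q|\,\langle Y^2\rangle_{3Q}^{5/4}\le18\int_{U(Q)}\mathcal M^{5/4}.$$
The maximal operator is bounded on $L^{5/4}$, so
$$\sum_{Q\in\mathcal S}\nu(Q)\langle\sqrt Y\rangle_{3Q}\le C\int_{3Q_0}Y^{5/2}\le C\sqrt b\int_{3Q_0}Y^2 .$$
Substitute this into (8), apply (6), and divide by $\|w\|_2^2$. $\square$

We can now finish the proof. Let $f$ be a function on the original grid with $\mathcal E_w(f)=1$, and extend it by reflection. Its energy in $3Q_0$ is at most $C$. Decompose it orthogonally on $3Q_0$ as $f_0+f_1$, where $f_0\in H(Q_0)$ and $f_1$ is harmonic in the interior. The definition of $g_{Q_0}$ controls $f_0$, and Lemma 2 controls $f_1$. By Dirichlet's principle,
$$\Omega^w_{xy}\le C\big(g_{Q_0}(x)+g_{Q_0}(y)+b\big).$$
Lemma 5 now gives $\Phi(w)\le C(\sqrt b\log n+b)$, and Lemma 1 converts this into the upper bound on $\mathcal R(G',b)$. $\square$

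## 3. Graphs with a logarithmic price (Theorem 1)

Sort the nodes into about $\log_2b$ classes, so that weights in a class are within a factor of two. Edges inside a class have conductance of order one. If two large sets of nodes have similar class proportions, then a fraction of order at least $1/\log b$ of the pairs between them lie in a common class.

We will build a long strip that has edges at many length scales, with every scale contributing equally to its conductance. The adversary can make neighboring sets dissimilar at a few of these scales, but not at most of them.

### 3.1 The construction

Put $M=\lceil\bar b\rceil$, $T=M^3$ and $\ell_j=M^j$. Take *sites* $1,\dots,m$, where $m$ is a large multiple of $\ell_T$. For $0\le j\le T$, cut the sites into consecutive intervals of length $\ell_j$, called *$j$-blocks*. A *$j$-link* is a pair $(I,I')$ of consecutive $j$-blocks. For a function $\varphi$ on the sites, define
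$$\mathcal D_j(\varphi)=\ell_j^{-3}\sum_{j\text{-links }(I,I')}\ \sum_{x\in I,\,y\in I'}(\varphi_x-\varphi_y)^2 .$$
Define symmetric coefficients $\gamma_{xy}$ by
$$\sum_{j=0}^T\mathcal D_j(\varphi)=\sum_{x<y}\gamma_{xy}(\varphi_x-\varphi_y)^2 .$$
Then $\gamma_{xy}<2$ and $\sum_y\gamma_{xy}\le3$. The values $\gamma_{xy}$ lie in a finite set that depends only on $M$.

For each nonzero value $p=\gamma_{xy}/M$, fix a bipartite graph on $N+N$ nodes with two properties:

- all degrees are at most $4pN/3$;
- for any subsets $S,S'$ of the two sides, the number of edges between them is within $pN^2/M^2$ of $p|S||S'|$.

When $N$ is large in terms of $M$, a random bipartite graph of density $p$ has both properties with positive probability. This follows from Hoeffding's inequality and a union bound over the $4^N$ pairs of subsets. Note that $N$ does not depend on $m$.

To obtain $G_-$, replace each site by a clique on $N$ nodes, and join the cliques at $x$ and $y$ by the bipartite graph for $p=\gamma_{xy}/M$. Put $\kappa=N^2/M$. Each node has at most $4N/M$ neighbors outside its clique. The number of edges between the cliques at $x$ and $y$ lies between $\frac34\kappa\gamma_{xy}$ and $\frac54\kappa\gamma_{xy}$.

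**Lemma 6.** $\Omega_{\rm avg}(G_-)\ge c\,m/(\kappa T)$.

*Proof.* For $\varphi_x=x$ we have $\mathcal D_j(\varphi)\le4m$. The function that sends each node to its site therefore has energy at most $5\kappa(T+1)m$. Its mean squared difference over pairs of nodes is at least $cm^2$. Apply Dirichlet's principle. $\square$

### 3.2 Resistance under skewed weights

**Lemma 7.** *Suppose $m$ is large enough in terms of $M$. Then for all $2\le b\le M$, all $w\in\mathcal W_b$ and all nodes $u,v$,*
$$\Omega^w_{uv}\le C\,\frac{m\log b}{\kappa T}.$$

By Lemmas 1 and 6, this gives $\Pi(G_-,b)\le C\log b$.

*Proof.* Assign node $u$ the class $\lfloor\log_2w_u\rfloor$. There are $q=\lfloor\log_2b\rfloor+1\le M$ classes. An edge within a class has conductance at least $2/9$, and every edge has conductance at least $1/(4M)$.

Let $\pi_x\in\mathbb R^q$ be the vector of class proportions in the clique at $x$. A block used as a subscript denotes an average over that block, as in $\pi_I$. These are probability vectors, so $1/q\le|\pi_I|^2\le1$.

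Fix $f$ with $\mathcal E_w(f)=\kappa$. We must show that $(f_u-f_v)^2\le Cqm/T$.

*Step 1: reduction to sites.* Let $\varphi_x$ be the average of $f$ on the clique at $x$, and let $\bar f$ equal $\varphi_x$ on that clique. The energy inside the cliques is at least $\frac N{4M}\|f-\bar f\|_2^2$. Hence
$$\|f-\bar f\|_2^2\le4M\kappa/N=4N.\tag{9}$$
By the degree bound, the weighted energy of $f-\bar f$ on the edges between cliques is at most $8\kappa$. It follows that $\mathcal E_w(\bar f)\le18\kappa$.

Write $\mathcal D_j=\mathcal D_j(\varphi)$, and let $\mathcal D_j^\pi$ be the same sum with each term multiplied by $\pi_x\cdot\pi_y$. Between the cliques at $x$ and $y$, at least $\kappa\gamma_{xy}(\pi_x\cdot\pi_y-1/M)$ edges lie within a class. Bounding $\mathcal E_w(\bar f)$ from below, first with all edges and then with these edges, gives
$$\sum_j\mathcal D_j\le CM,\qquad\sum_j\mathcal D_j^\pi\le C.\tag{10}$$

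The average of $(\varphi_x-\varphi_y)^2$ over $I\times I'$ equals $(\varphi_I-\varphi_{I'})^2$ plus the variances of $\varphi$ on $I$ and on $I'$. Writing $I_j(x)$ for the $j$-block containing $x$, we deduce
$$\sum_{j\text{-links}}(\varphi_I-\varphi_{I'})^2\le\ell_j\mathcal D_j,\qquad\sum_x(\varphi_x-\varphi_{I_j(x)})^2\le\ell_j^2\mathcal D_j .\tag{11}$$

*Step 2: choice of a scale.* For $1\le j<T$, let
$$\Delta_j=\frac1m\sum_x\big|\pi_{I_{j-1}(x)}-\pi_{I_{j+1}(x)}\big|^2 .$$
Averages over nested partitions have orthogonal increments, so $\sum_j\Delta_j\le2$. Together with (10), this shows that some $j$ satisfies
$$\frac{\mathcal D_{j-1}+\mathcal D_j}M+\mathcal D_j^\pi+\Delta_j\le\frac CT.\tag{12}$$
Fix this $j$.

Call a $j$-link $(I,I')$ *good* if it lies in a single $(j+1)$-block $U$ and every $(j-1)$-block $P\subset I\cup I'$ has $|\pi_P-\pi_U|^2\le1/(4q)$. At most $m/\ell_{j+1}$ links fail the first condition. By Markov's inequality, at most $4q\Delta_jm/\ell_{j-1}$ blocks $P$ are further than this from their own $(j+1)$-block, and each of them affects at most two links. The number of bad links is therefore at most
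$$\frac m{\ell_j}\Big(\frac1M+8qM\Delta_j\Big)\le\frac{Cm}{M\ell_j}.\tag{13}$$

*Step 3: good links.* Let $(I,I')$ be good, and let $P\subset I$ and $P'\subset I'$ be $(j-1)$-blocks. Then $|\pi_P-\pi_{P'}|^2\le1/q$, so
$$\pi_P\cdot\pi_{P'}=\tfrac12\big(|\pi_P|^2+|\pi_{P'}|^2-|\pi_P-\pi_{P'}|^2\big)\ge\frac1{2q}.$$
By Jensen's inequality and bilinearity,
$$\begin{aligned}(\varphi_I-\varphi_{I'})^2&\le2q\operatorname*{avg}_{P,P'}(\pi_P\cdot\pi_{P'})(\varphi_P-\varphi_{P'})^2\\&=2q\operatorname*{avg}_{x\in I,\,y\in I'}(\pi_x\cdot\pi_y)\big(\varphi_{I_{j-1}(x)}-\varphi_{I_{j-1}(y)}\big)^2 .\end{aligned}$$
Replace the two block averages by $\varphi_x$ and $\varphi_y$, and bound the resulting errors by (11) at scale $j-1$. With (12), this gives
$$\sum_{\text{good}}(\varphi_I-\varphi_{I'})^2\le6q\,\ell_j\Big(\mathcal D_j^\pi+\frac{2\mathcal D_{j-1}}{M^2}\Big)\le\frac{Cq\ell_j}T .$$

*Step 4: summation.* By (11) and (12), the same sum over all links is at most $CM\ell_j/T$. Apply Cauchy–Schwarz separately to the good and the bad links, using (13):
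$$\Big(\sum_{j\text{-links}}|\varphi_I-\varphi_{I'}|\Big)^2\le C\,\frac m{\ell_j}\cdot\frac{q\ell_j}T+C\,\frac m{M\ell_j}\cdot\frac{M\ell_j}T\le\frac{Cqm}T .$$
This bounds the squared difference between any two $j$-block averages. By (9), (10) and (11), each $f_u$ differs from the average on its $j$-block by an amount bounded in terms of $M$ alone. For large $m$ that amount is absorbed, and $(f_u-f_v)^2\le Cqm/T$. $\square$

## 4. Conclusion

The effects of the graph and of the skewness on the minimax error do not separate. Relative to the average resistance, skewness can cost as little as $\log b$ or as much as $b^3$, and two grids with nearly the same resistances can pay different powers of $b$.

Two questions remain. First, the degrees of $G_-$ grow with $\bar b$. We do not know whether the lower bound $c_d\sqrt b$ extends from planar graphs to all non-complete graphs of maximum degree $d$. Second, our results concern the limit $k\to\infty$. We have not determined how large $k$ must be before the advantage of the triangulated grid appears.

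## A. Supplementary Information: proof of Lemma 1

Parametrize the model by $\theta=\log w$, shifted to have sum zero. The data are $k$ independent observations from a regular exponential family. Its Fisher information is $L_w$, which is nonsingular on $\mathbf 1^\perp$.

Let $u(\theta)=w/\|w\|_2$. Its derivative in a direction $h$ has squared norm $h^T\Sigma h$, where
$$\Sigma=\operatorname{diag}(\mu)-\mu\mu^T=\sum_{i<j}\mu_i\mu_j(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T .$$
In particular,
$$\Phi(w)=\operatorname{tr}(\Sigma L_w^\dagger).\tag{14}$$
If $\hat u$ is a nonnegative unit vector and $r=\|\hat u-u\|_2$, then $r^2\le2$ and $\sin^2(\hat u,u)=r^2(1-r^2/4)$.

*Lower bound.* For fixed $t>0$ and large $k$, we have
$$k\sin^2(\hat u,u)\ge\Big(1-\frac t{4k}\Big)\min(kr^2,t).$$
Take any interior point $w$ of $\mathcal W_b$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) applies to the differentiable functional $u(\theta)$ and the bowl-shaped loss $\min(\|\cdot\|_2^2,t)$. It bounds the limiting worst-case expectation of $\min(kr^2,t)$ from below by $\mathbb E\min(\|\xi\|_2^2,t)$. Here $\xi$ is a centered Gaussian vector with covariance $Du\,L_w^\dagger Du^T$, so that $\mathbb E\|\xi\|_2^2=\Phi(w)$. Let $t\to\infty$, and use the continuity of $\Phi$ to include boundary points.

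*Upper bound.* Let $B$ be the incidence matrix, let $\hat p$ be the vector of empirical winning frequencies, and put $\widehat A=\operatorname{diag}(\hat p_e(1-\hat p_e))$. If all frequencies lie in $[\frac1{4b},1-\frac1{4b}]$, set
$$\hat\theta=(B\widehat AB^T)^\dagger B\widehat A\operatorname{logit}\hat p,\qquad\widehat W=e^{\hat\theta}.$$
Otherwise set $\widehat W=\mathbf 1$. The second case has exponentially small probability, uniformly on $\mathcal W_b$.

Since $\operatorname{logit}p=B^T\theta$, Taylor's formula gives, in the first case,
$$\hat\theta-\theta=L_w^\dagger B(\hat p-p)+O(\|\hat p-p\|_2^2),$$
with a constant that depends only on $G$ and $b$. The linear term has covariance $L_w^\dagger/k$, and $\mathbb E\|\hat p-p\|_2^3=O(k^{-3/2})$. Hence $k\,\mathbb E\sin^2(\widehat W,w)\to\Phi(w)$ uniformly on $\mathcal W_b$. $\square$

The same argument applies to the loss $|\sin|$. Since $\sqrt{2\Phi/\pi}\le\mathbb E\|\xi\|_2\le\sqrt\Phi$, the minimax value of $\mathbb E|\sin(\widehat W,w)|$ is asymptotically within an absolute constant factor of $\sqrt{\mathcal R(G,b)/k}$.

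## B. Supplementary Information: remaining parts of Theorem 1

**The upper bound.** By (1), $L_w^\dagger\preceq4bL^\dagger$. Also $\Sigma\preceq\operatorname{diag}(\mu)\preceq(b^2/n)I$, and $\operatorname{tr}L^\dagger=\frac{n-1}2\Omega_{\rm avg}$. By (14), $\Phi(w)\le2b^3\Omega_{\rm avg}$.

**The graph $G_+$.** Attach one pendant node $v$ to a clique on $n-1\ge\bar b^2$ nodes. Then $\Omega_{\rm avg}\le C/n$. Give $v$ weight $b$ and all other nodes weight one. We have $b^2/(2n)\le\mu_v\le1/2$, and $\Omega^w_{vj}\ge b$ for every $j\ne v$. Therefore
$$\Phi(w)\ge\mu_v(1-\mu_v)\,b\ge\frac{b^3}{4n}.$$

**The lower bound.** Let $q=\min(n,\lfloor\log_2b\rfloor+1)$. Choose the weights independently and uniformly from $\{1,2,4,\dots,2^{q-1}\}$. It suffices to show that $\mathbb E\,\Phi(w)\ge cq\,\Omega_{\rm avg}$.

Fix $i\ne j$, and condition on the event that both nodes receive the weight $2^{q-1}$. This event has probability $q^{-2}$. On it, $\mu_i=\mu_j=1/X$, where $X=\|w\|_2^2/4^{q-1}$. The conditional mean of $X$ is at most
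$$2+\frac{4n}{3q}\le\frac{4n}q .$$

Let $f$ satisfy $f_i-f_j=1$ and $\mathcal E(f)=1/\Omega_{ij}$, so that $\Omega_{ij}^w\ge1/\mathcal E_w(f)$. Every edge other than $ij$ has an endpoint whose weight is still uniform. By (1), its conditional mean conductance is at most $3/q$. The function $(x,y)\mapsto1/(x^2y)$ is convex on the positive quadrant, so Jensen's inequality gives
$$\mathbb E\big[\mu_i\mu_j\Omega^w_{ij}\big]\ge\frac1{16n^2}\Big(\frac3{q\,\Omega_{ij}}+\frac{\mathbf 1\{ij\in E\}}4\Big)^{-1}.\tag{15}$$

Foster's identity states that $\sum_{ij\in E}\Omega_{ij}=n-1$. If $\Omega_{\rm avg}\ge4/n$, the non-adjacent pairs therefore carry at least half of $\sum_{i<j}\Omega_{ij}$. Summing (15) over those pairs proves the claim.

If $\Omega_{\rm avg}<4/n$, we use instead that $\Omega_{ij}\ge2/n$ in every simple graph, by comparison with the complete graph. The right side of (15) is then at least $q/(32n^3)$ for every pair. Summing gives $\mathbb E\,\Phi(w)\ge cq/n\ge cq\,\Omega_{\rm avg}/4$. $\square$

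## C. Supplementary Information: proof of Theorem 3 and completion of Theorem 2

In the first two steps, constants may depend on $d$ and $s$. We use the fact that a node of largest weight has $\mu_i\ge1/n$.

**The term $b$.** Extend a non-adjacent pair to a maximal independent set $S$. Then $|S|\ge\max(2,n/(d+1))$. Give weight $b$ to the nodes of $S$ and weight one to the others. The edges at a node of $S$ have total conductance at most $d/b$, so $\Omega^w_{ij}\ge b/d$ for distinct $i,j\in S$. Hence $\Phi(w)\ge cb$.

**The term $b^{1/(q-1)}\Omega_{\rm avg}$.** Put $\beta=b^{1/(q-1)}$, and number the colors $0,\dots,q-1$. Now let $S$ be a maximal set of nodes at pairwise distances greater than $s+1$. Recolor all nodes of $S$ with color $q-1$. No monochromatic path joins two nodes of $S$, so monochromatic components now have at most $1+ds$ nodes. Give weight $\beta^r$ to the nodes of color $r$.

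By maximality, each node $i$ has a node $\tau(i)\in S$ within distance $s+1$. The map $\tau$ is at most $C$-to-one.

Fix $i\ne j$, and choose $f$ with $\mathcal E(f)=1$ and $f_i-f_j=\sqrt{\Omega_{ij}}$. Pick a representative in each monochromatic component, and let $\bar f$ take the representative's value throughout that component. Since $f$ changes by at most one along an edge, $|\bar f_{\tau(v)}-f_v|\le C$ for every node $v$.

For an edge between two components, the increment of $\bar f$ is a sum of increments of $f$ along a path of bounded length within those two components. Each edge is used by a bounded number of these paths, so $\mathcal E(\bar f)\le C$. Moreover, $\bar f$ changes only along edges whose endpoints have different colors, and those edges have conductance at most $1/\beta$. Thus $\mathcal E_w(\bar f)\le C/\beta$, and Dirichlet's principle gives
$$\Omega^w_{\tau(i)\tau(j)}\ge c\beta\big(\sqrt{\Omega_{ij}}-C\big)_+^2\ge c\beta\big(\Omega_{ij}/2-C^2\big).$$
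Averaging over $i,j$ yields $\Phi(w)\ge c\beta(\Omega_{\rm avg}-C')$. This is the desired bound when $\Omega_{\rm avg}\ge2C'$. Otherwise $\beta\,\Omega_{\rm avg}\le2C'b$, and the first step suffices.

**Planar graphs.** Esperet and Joret (2014) proved that every planar graph of maximum degree $d$ has a 3-coloring whose monochromatic components have size bounded in terms of $d$ alone. A planar graph with $n\ge5$ is not complete. The bound just proved, with $q=3$, gives $\Pi(G,b)\ge c_d\sqrt b$.

**Trees with price $b^3$.** Take a complete binary tree on $n_0$ nodes, and attach to its root a path of $\ell=\lceil\sqrt{n_0\log n_0}\,\rceil$ nodes. Choose $n_0$ so large that $b^2\ell\le n_0$. Resistances in a tree are distances, so
$$\Omega_{\rm avg}\le C(\log n_0+\ell^2/n_0)\le C\ell^2/n_0 .$$
Give weight $b$ to every second node of the path and weight one to all other nodes. The binary tree has $\mu$-mass at least $1/2$, and the outer half of the path has $\mu$-mass at least $cb^2\ell/n_0$. Every weighted resistance between these two sets is at least $cb\ell$. Hence $\Phi(w)\ge cb^3\ell^2/n_0\ge cb^3\Omega_{\rm avg}$.

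**The grids of Theorem 2.** The square grid has $\Omega_{\max}=O(\log n)$ (Chandra et al., 1996). Around any node, the edges leaving the square of radius $r$ form disjoint cutsets of size $O(r+1)$. The Nash-Williams inequality then gives $\Omega_{\rm avg}\ge c\log n$. Both estimates also hold for $G'$, because $L\preceq L'\preceq3L$.

The square grid is bipartite, so Theorem 3 with $q=2$ and the bound (3) give $\mathcal R(G,b)\asymp b\log n$.

On $G'$, give the node $(x,y)$ the color $\lfloor(x+6y)/4\rfloor\bmod3$. Nodes of equal color in adjacent rows are at horizontal distance at least three. Every monochromatic component is therefore a horizontal run of at most four nodes. Theorem 3 with $d=8$, $s=4$ and $q=3$ gives
$$\mathcal R(G',b)\ge c(\sqrt b\log n+b),$$
which matches the upper bound of Section 2. $\square$
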